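# Approximate Decentralization of Resource Pools with Nonconvex Costs

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

A market is supplied from many resource pools. Each yields at most one unit per period, at a cost that depends in an arbitrary way on its cumulative output. Demand and the interest rate change over time. Can the cheapest supply policy be sustained by posting a price for each date and letting the owners maximize profit?

Weitzman [21] solved the planning problem for unit demand and a constant discount rate. He noted that no sharp characterization seemed available when either varies, and that his efficiency prices need not decentralize the optimum. Later work showed that decreasing costs can destroy competitive equilibrium in resource markets [6, 7, 9]. Existence has been recovered under particular conditions on capacity [11] or storage [3].

This paper shows that the failure is always small in a large industry. The setting is deterministic, with finitely many pools, nonnegative costs and nonnegative interest rates. Costs, demand and discounting are otherwise arbitrary. Whatever the convexified industry can supply, the real industry can supply at no greater cost, apart from a shortfall at date $t$ of

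$$O\big((\log t)^2(\log\log t)^3\big)$$

units. The constant is absolute. Consequently, over a finite horizon and provided this much extra output is feasible, there are prices at which an optimal policy costs all the owners together no more forgone profit than that extra output is worth. Some power of $\log t$ is unavoidable, even with a constant discount rate. In Weitzman's own case, if one pool has bounded costs, there is an exact equilibrium.

The standard tool for such questions is the Shapley–Folkman theorem [2, 18, 19]. With $T$ dates it allows a shortfall of order $T$. Rounding in the manner of Spencer [17] lowers this to order $\sqrt T$, and general nonconvex technologies permit nothing better. Dimension-free gap estimates are known when aggregate output enters through a smooth objective [4], but they do not cover quantities that must be delivered. The improvement here comes from a feature of depletable resources: output that is not needed today can be left in the ground.

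## THE MODEL

There are pools $i=1,\dots,n$ and dates $t=1,\dots,T$, where $T\le\infty$. A *plan* for a pool is a sequence $v(t)\in\{0,1\}$, and a *policy* assigns a plan to each pool. With $m(t)=\sum_{s<t}v(s)$, the present cost of a plan is

$$K_i(v)=\sum_t v(t)\,F_i(m(t),t). \tag{1}$$

Here $F_i(m,t)\in[0,\infty]$, so exhaustion is allowed. The only restriction is that waiting does not raise the present cost of a given unit:

$$F_i(m,t+1)\le F_i(m,t). \tag{2}$$

The leading example is $F_i(m,t)=\alpha_tF_i(m)$, with positive nonincreasing discount factors $\alpha_t$ and arbitrary $F_i\ge0$. Condition (2) also admits technical progress and pool-specific interest rates.

Given a demand path $d$, the planner's problem is

$$C(d)=\inf\Big\{\sum_iK_i(v_i):\ \sum_iv_i(t)\ge d(t)\ \text{ for all }t\Big\}. \tag{3}$$

There is no storage above ground. By (2), deleting extraction dates from a plan never raises its cost. Nonnegative integer demands can therefore be met with equality at no extra expense.

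Let $V(d)$ be the corresponding infimum when each pool may use a lottery over plans, with costs and supplies measured in expectation. This is the cost function of the *convexified* industry. Clearly $V(d)\le C(d)$.

For present-value prices $P(t)\ge0$, put $\pi_i(P)=\sup_v[P\cdot v-K_i(v)]$. When $T$ and $V(d)$ are finite, linear programming duality gives

$$V(d)=\max_{P\ge0}\Big[P\cdot d-\sum_i\pi_i(P)\Big]. \tag{4}$$

Call a maximizer a *competitive price path for $d$*. Since a plan is a path in the grid of pairs $(m,t)$, both $V(d)$ and these prices come from a linear program with $O(nT^2)$ variables.

The *forgone profit* of a policy at prices $P$ is

$$\sum_i\big[\pi_i(P)-P\cdot v_i+K_i(v_i)\big]. \tag{5}$$

It is the total side payment needed to make every owner willing to follow the policy. (In electricity markets it is called uplift [8].) It vanishes exactly when the prices decentralize the policy.

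## UNIT DEMAND: A SPECIAL CASE

Suppose that $T=\infty$, $d\equiv1$, and $F_i(m,t)=\alpha^tF_i(m)$ with $0<\alpha<1$. Suppose also that at least one $F_i$ is bounded. Weitzman's implicit cost is

$$\Phi_i(m)=\min_{1\le h\le\infty}\ \sum_{j<h}\alpha^jF_i(m+j)\Big/\sum_{j<h}\alpha^j. \tag{6}$$

Starting from $m=0$, cut each pool into successive blocks whose lengths attain this minimum. If the minimum is infinite, let all remaining units form one block. Give each unit $l$ the *ironed cost* $\bar F_i(l)$, equal to the implicit cost at the start of its block. Ironed costs are nondecreasing, since otherwise two adjacent blocks would together have a lower average than the first alone. (This is the deterministic form of Weber's prevailing charge [20].)

Weitzman's policy repeatedly takes the cheapest available block and extracts it without interruption. Let $\varphi_t$ be the ironed cost of the unit it takes at date $t$. This sequence is nondecreasing and bounded.

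**Theorem 1.** *Under the assumptions of this section, Weitzman's policy maximizes every owner's profit at the prices*

$$P(t)=(1-\alpha)\sum_{s\ge t}\alpha^s\varphi_s. \tag{7}$$

*Proof.* Consider a block that starts at $m$ and has finite ironed cost $\varphi$. By (6), the partial sums of $\alpha^j(F_i(m+j)-\varphi)$ are nonnegative. If its units are extracted at dates $t_0<t_1<\cdots$, the numbers $\alpha^{t_j-j}$ are nonincreasing. Summation by parts shows that the true cost of any initial part of the block is at least its ironed cost. Equality holds if the whole block is taken without interruption. A block of infinite ironed cost begins with a unit of infinite true cost.

Ironing therefore never lowers a plan's profit, and it leaves profits under Weitzman's policy unchanged. The ironed profit of a plan is

$$(1-\alpha)\sum_s\alpha^s\sum_{l<m(s+1)}\big(\varphi_s-\bar F_i(l)\big).$$

Every unit that the policy has taken by date $s$ has ironed cost at most $\varphi_s$, and every other unit has ironed cost at least $\varphi_s$. So the policy maximizes each inner sum. ∎

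In current value, (7) is Weitzman's scarcity price with ironed costs in place of actual costs.

## THE GENERAL CASE

Exact equilibrium does not survive in general. The main result bounds what is lost.

**Theorem 2.** *There is an absolute constant $A$ such that, with*

$$k(t)=\big\lceil A\,(\log(t+16))^2(\log\log(t+16))^3\big\rceil,$$

*every economy satisfying (1) and (2), with finite or infinite horizon, obeys*

$$C(d-k)\le V(d)\le C(d)\qquad\text{for every demand path }d. \tag{8}$$

The bound does not depend on the number of pools, their reserves or their set-up costs. It is informative when demand is large compared with $k$. No attempt is made to obtain a small constant.

The theorem follows from a statement about divisible plans. For finite $T$ and $u,v\in[0,1]^T$, call $v$ a *postponement* of $u$ if

$$\sum_{s\le t}\psi(v(s))\le\sum_{s\le t}\psi(u(s)) \tag{9}$$

for every $t$ and every convex nondecreasing $\psi$. This relation is transitive. It implies that cumulative output under $v$ never exceeds that under $u$.

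**Rounding Proposition.** *Let $T$ be finite. Give each pool a finite lottery over plans in $[0,1]^T$, and attach a real label to each plan in each lottery. One can select a plan $u_i$ from each lottery, and a postponement $v_i$ of $u_i$, so that:*

- *the selected labels sum to at most the expected total label;*
- *at each date $t$, the supply $\sum_iv_i(t)$ is at least the expected total supply minus $k(t)-1$.*

(The proposition also gives (8), for finite $T$, when output is divisible, capacities are different numbers at most one, and costs depend on the rate of flow. Take

$$K_i(v)=\sum_t\alpha_t\big[G_i(m(t+1))-G_i(m(t))+\psi_i(v(t))\big],$$

with $G_i$ nondecreasing and $\psi_i$ convex and nondecreasing. By (9) and summation by parts, postponement respects capacities and reserves and does not raise $K_i$.)

The proof removes plans from the lotteries in rounds. Each round creates surpluses and deficits, and postponement then carries surpluses forward to cover deficits. Alternating partial rounding with repairs is familiar from bin packing [10, 12]. The difficulty here is that a surplus can be moved only through a pool that is working at the earlier date and has room at the later one.

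## THE BASIC POSTPONEMENT PROPERTY

Fix $N$ plans $v_j\in[0,1]^T$ with weights $x_j\in(0,1]$. Define

$$q(t)=\sum_jx_jv_j(t),\qquad w(s,t)=\sum_jx_j\big(v_j(s)-v_j(t)\big)^+,\qquad \rho(s,t)=w(s,t)+w(t,s).$$

Then $\rho$ is a pseudometric on the dates, $q$ and $\rho$ take values in $[0,N]$, and

$$\rho(s,t)=2w(s,t)+q(t)-q(s). \tag{10}$$

A *transfer scheme* is a family of numbers $\mu_{st}\ge0$, $s<t$. Its *load* is the largest, over dates, of the sum of the $\mu$'s involving that date. To apply the scheme to a plan $v$, move $\mu_{st}(v(s)-v(t))^+$ from $s$ to $t$, simultaneously for all pairs. Applying it to all $N$ plans moves the weighted total $\mu_{st}w(s,t)$.

If the load is at most one, the result is a postponement of $v$. Indeed, it equals $Qv$ for a symmetric doubly stochastic matrix $Q$ in which, for $s<r$, the entry $Q_{sr}$ is positive only if $v(s)>v(r)$. Thus $Qv\in[0,1]^T$, and Jensen's inequality gives

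$$\sum_{s\le t}\big[\psi((Qv)(s))-\psi(v(s))\big]\le\sum_{s\le t<r}Q_{sr}\big[\psi(v(r))-\psi(v(s))\big]\le0.$$

A function $f$ on a set of dates is *$(\kappa,\theta)$-repairable* if some scheme on that set, of load at most $\theta$, satisfies

$$f(t)+\sum_{s<t}\mu_{st}w(s,t)-\sum_{r>t}\mu_{tr}w(t,r)\ge-\kappa\qquad\text{for all }t. \tag{11}$$

The parameters add when functions are added, and they scale under positive multiplication.

For the rest of this section, all functions are defined on a fixed set of at most $2^\ell$ dates, where $\ell=2^a$ and $a\ge2$ is an integer. All implied constants are absolute. Let $\mathcal H$ be the family of functions satisfying

$$|f(t)|\le5\sqrt{\ell N},\qquad |f(s)-f(t)|\le5\sqrt{\ell\rho(s,t)}. \tag{12}$$

A random change of weights typically produces an imbalance of this kind. The next result says that, up to repairs, there are few such imbalances.

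**Basic Postponement Property.** *There is an absolute constant $B\ge1$ with the following property. If $\ell a^2\le N\le10\cdot2^\ell$ and $0<\eta\le1$, then $\mathcal H$ can be divided into at most $\exp(BN/a^2)$ classes so that the difference of any two members of a class is $(B\ell a^3/\eta,\ B\eta)$-repairable.*

Three lemmas are needed.

**Lemma 1.** *On some set of dates, suppose that $f(s)-f(t)\le\kappa+\theta w(s,t)$ whenever $s<t$. Suppose also that the average of $f$ over every initial segment of the set is at least $-\kappa$. Then $f$ is $(2\kappa,\theta)$-repairable on that set.*

*Proof.* The partial sums of $g=f+\kappa$ are nonnegative, so the negative entries of $g$ can be covered from earlier positive entries. That is, there are amounts $z_{st}\ge0$, for $s<t$ with $g(s)>0>g(t)$, such that

$$\sum_tz_{st}\le g(s),\qquad \sum_sz_{st}=-g(t).$$

Put $\Delta_{st}=g(s)-g(t)$. It exceeds both $g(s)$ and $-g(t)$, so the ratios $z_{st}/\Delta_{st}$ involving any one date sum to at most one. Choose $\mu_{st}\le\theta z_{st}/\Delta_{st}$ with

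$$\mu_{st}w(s,t)=\frac{z_{st}}{\Delta_{st}}\min\{\Delta_{st},\ \theta w(s,t)\}.$$

The load is at most $\theta$. The amount moved lies between $z_{st}-\kappa z_{st}/\Delta_{st}$ and $z_{st}$. After the transfers, $g$ is therefore at least $-\kappa$ everywhere. ∎

**Lemma 2.** *Let the dates be partitioned into $J$ groups. Let $\mathcal F$ be a family of functions, each satisfying $|f|\le M$ and*

$$|f(s)-f(t)|\le\kappa+\theta w(s,t)\qquad\text{for }s<t\text{ in the same group}. \tag{13}$$

*Then $\mathcal F$ can be divided into $\exp(O(J\ell M/\kappa))$ classes within which all differences are $(6\kappa,2\theta)$-repairable.*

*Proof.* If $M\le\kappa$, one class suffices. Otherwise we use the classical count of Lipschitz functions [13].

Let $\bar f(m)$ be the average of $f$ over the first $m$ dates of a group. Then

$$|\bar f(m+1)-\bar f(m)|\le \frac{2M}{m+1}\le2M\ln\frac{m+1}{m}.$$

After linear interpolation, $\bar f$ is a $2M$-Lipschitz function of $\ln m$ on an interval of length at most $\ell$. Record $\lfloor\bar f/\kappa\rfloor$ on a grid of spacing $\kappa/2M$ starting at zero. The first entry has at most $2M/\kappa+2$ possible values. Each later entry has at most three, given its predecessor. So there are $\exp(O(\ell M/\kappa))$ records per group.

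If two functions have the same records, their initial averages differ by at most $3\kappa$. Apply Lemma 1 to their difference on each group, with parameters $3\kappa$ and $2\theta$. The groups are disjoint, so the loads do not add. ∎

The third lemma is the standard network decomposition obtained by growing balls; see [14].

**Lemma 3.** *For each $R>0$, one can color the dates with at most $\ell+1$ colors and assign each date a center $c_R(t)$, itself a date, so that $\rho(t,c_R(t))\le\ell R$, and any two dates of the same color within distance $R$ have the same center.*

*Proof.* Let $X$ be the set of uncolored dates, and pick $z\in X$. Take the least integer $h\ge0$ for which the ball in $X$ about $z$ of radius $(h+1)R$ has at most twice as many points as the ball of radius $hR$. Then $h\le\ell$. Give the smaller ball the current color and the center $z$, and remove the larger ball from $X$. Repeat until $X$ is empty. This colors at least half of the uncolored dates. Continue with a new color. ∎

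*Proof of the Basic Postponement Property.* We split each $f\in\mathcal H$ into pieces, classify each piece, and intersect the classifications.

For $r=0,\dots,6a$, put $\lambda_r=\eta2^{-r}$ and form the Lipschitz envelopes

$$g_r(t)=\min_s\,[f(s)+\lambda_r\rho(s,t)].$$

Each $g_r$ is $\lambda_r$-Lipschitz, and $\min f\le g_{r+1}\le g_r\le f$. By (12),

$$f-g_r\le\max_{z\ge0}\big(5\sqrt{\ell z}-\lambda_rz\big)\le7\ell/\lambda_r.$$

Write

$$f=(f-g_0)+\sum_{r<6a}(g_r-g_{r+1})+g_{6a}. \tag{14}$$

The first piece lies in $[0,7\ell/\eta]$, so it needs neither classification nor transfers.

The piece $g_r-g_{r+1}$ is $2\lambda_r$-Lipschitz and is bounded by $\min\{14\ell/\lambda_r,\ 10\sqrt{\ell N}\}$. Put $\kappa=\ell a^2$. Group the dates according to the value of $q(t)$, using intervals of length $\kappa/2\lambda_r$. There are at most $1+2N\lambda_r/\kappa$ groups, and (10) gives (13) with $\theta=4\lambda_r$. By Lemma 2, the logarithm of the number of classes is

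$$O\Big(\frac{N\ell^2}{\kappa^2}+\frac{\ell\sqrt{\ell N}}{\kappa}\Big)=O(N/a^3),$$

where we used $\ell\le N/a^2$. The $6a$ pieces together contribute $O(N/a^2)$ to this logarithm and $(36\ell a^3,16\eta)$ to the repair parameters.

It remains to treat $g=g_{6a}$, whose Lipschitz constant is $\lambda=\eta\ell^{-6}$. Let $R^*$ be the least power of two that is at least $N$. Apply Lemma 3 at each of the $O(\ell)$ scales $R=1,2,4,\dots,R^*$. At the last scale use one color and one center, which is possible because $\rho\le N$. Write

$$g=(g-g\circ c_1)+\sum_{R<R^*}(g\circ c_R-g\circ c_{2R})+g\circ c_{R^*}. \tag{15}$$

The first term is at most $\lambda\ell\le1$ in absolute value. The last is a constant in $[-5N,5N]$. Classifying it by its integer part adds $O(\log N)=O(\ell)=O(N/a^2)$ to the logarithm, and leaves differences of at most one.

The term at scale $R$ is at most $3\lambda\ell R$ in absolute value. Group the dates by their colors at scales $R$ and $2R$, and by $q(t)$ in intervals of length $R/2$. There are $O(\ell^2N/R)$ groups. Take $s<t$ in one group. If $\rho(s,t)\le R$, the two dates share both centers, so the term has the same value at both. Otherwise (10) gives $w(s,t)\ge R/4$. In either case (13) holds with $\kappa=1$ and $\theta=24\lambda\ell$.

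Lemma 2 now gives $\exp(O(N\lambda\ell^4))$ classes at this scale. All scales together contribute $O(N/\ell)=O(N/a^2)$ to the logarithm and $(O(\ell),O(\eta))$ to the repair parameters. Adding the contributions proves the property. ∎

## PROOF OF THE MAIN THEOREM

We use the following case of a theorem of Reis and Rothvoss [16, Theorem 6].

> For each $\beta>0$ there is a constant $D\ge1$ with this property. If $\Gamma\subset\mathbb R^N$ is symmetric and convex, with standard Gaussian measure at least $e^{-\beta N}$, and $Y$ is a subspace of dimension at least $N/3$, then some $y\in D\Gamma\cap Y\cap[-1,1]^N$ has at least $N/4$ coordinates equal to $\pm1$.

Fix $D$ for $\beta=B+1$, and then fix $\eta=1/(2BD)$. Both are absolute constants. (The multiplicative reweighting below is also used by those authors for graph sparsification.)

Divide the dates into *eras* $a=2,3,\dots$. Era $a$ consists of the dates $t\le2^\ell$, where $\ell=2^a$, that lie in no earlier era.

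*One round.* Call a pool undecided if its lottery has at least two plans of positive probability. List the plans of all undecided pools as $v_1,\dots,v_N$, with probabilities $x_j$, and suppose $N\ge15$. We shall replace $x_j$ by $x_j(1+y_j)$. The resulting changes in $q$ and $w$ are

$$b_y(t)=\sum_jx_jy_jv_j(t),\qquad \omega_y(s,t)=\sum_jx_jy_j\big(v_j(s)-v_j(t)\big)^+.$$

Let $Y$ be the subspace of vectors $y$ that preserve each pool's total probability, preserve the expected total label, and satisfy $b_y(t)=0$ for $t\le N/10$. There are at most $N/2$ undecided pools, so

$$\dim Y\ge N-N/2-1-N/10\ge N/3.$$

Call an era *active* if $\ell a^2\le N<10\cdot2^\ell$. Let $\Gamma$ be the set of $y$ such that, on every active era,

$$b_y\text{ and }-b_y\text{ are }(B\ell a^3/\eta,\ B\eta)\text{-repairable},\qquad |\omega_y(s,t)|\le7\sqrt{\ell w(s,t)}. \tag{16}$$

This set is symmetric, and it is a projection of a polyhedron. Hence it is closed and convex.

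To estimate its measure, let $y$ be standard Gaussian. The variance of $b_y(t)$ is at most $N$, and that of $\omega_y(s,t)$ is at most $w(s,t)$. Call $y$ *typical* if

$$|b_y(t)|\le\sqrt{12\ell N},\qquad|\omega_y(s,t)|\le\sqrt{12\ell w(s,t)}$$

for all dates and ordered pairs of dates in each active era. The probability of failure in an era is at most $2\cdot4^\ell e^{-6\ell}$. So $y$ is typical with probability at least $1/2$.

Since $b_y(s)-b_y(t)=\omega_y(s,t)-\omega_y(t,s)$, a typical $b_y$ satisfies (12) on each active era. The Basic Postponement Property divides the typical vectors into at most

$$\prod_{a\ge2}\exp(BN/a^2)\le e^{BN}$$

classes. The difference of two vectors in a class satisfies (16), so each class lies in a translate of $\Gamma$. By Anderson's inequality [1], no translate of a symmetric convex set has greater Gaussian measure than the set itself. Thus $\Gamma$ has measure at least $e^{-(B+1)N}$.

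Take $y$ from the quoted theorem. Changing its sign if necessary, assume that at least $N/8$ coordinates equal $-1$. The weights $x_j(1+y_j)$ define lotteries with the same expected total label, and at least $N/8$ plans have disappeared.

Now consider supply. In an era with $10\cdot2^\ell\le N$, it has not changed. In an era with $N<\ell a^2$, it has fallen by at most $N<\ell a^2$.

In an active era, $b_y$ is $(O(\ell a^3),\tfrac12)$-repairable by some scheme $\mu$. That scheme refers to the old weights. The new weights give $w'=w+\omega_y$, and

$$2w'\ge2w-14D\sqrt{\ell w}\ge w-49D^2\ell.$$

Choose $\mu'_{st}\le2\mu_{st}$ so that

$$\mu'_{st}w'(s,t)=\mu_{st}\min\{w(s,t),\ 2w'(s,t)\}.$$

This scheme has load at most one. Compared with (11), no outflow is larger, and the total inflow at any date is smaller by at most $25D^2\ell$. Apply $\mu'$ to every surviving listed plan, keeping its label.

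The round has thus replaced plans by postponements and lowered expected supply by $O(\ell a^3)$ at each date of era $a$.

*All rounds.* Repeat until $N<15$. Then choose the plan with the smallest label in each undecided pool, losing fewer than 15 units at any date.

Each round multiplies $N$ by at most $7/8$, and era $a$ is untouched until $N<10\cdot2^\ell$. It is therefore affected in $O(\ell)$ rounds, and its total loss per date is $O(\ell^2a^3)$. For $t$ in this era, $\ell=O(\log(t+16))$ and $a=O(\log\log(t+16))$. Since postponement is transitive, the Rounding Proposition follows.

*Return to indivisible plans.* Let $T$ be finite, and take lotteries of finite expected cost that meet $d$. Label each plan by its cost and apply the proposition, obtaining $u_i$ and $v_i$. Form a network with the following arcs:

- from the source to $(i,t)$, with capacity $u_i(t)$;
- from $(i,t)$ to $(i,t+1)$, with unlimited capacity;
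- from $(i,t)$ to a node $t$, with capacity one;
- from $t$ to the sink, with capacity $\lfloor\sum_iv_i(t)\rfloor$.

Cumulative output under $v_i$ never exceeds that under $u_i$, so some flow saturates every arc into the sink. The capacities are integers, so an integral flow does too. It defines a policy supplying at least $d-k$. In this policy each unit is extracted, if at all, no earlier than under $u_i$. By (2), the cost is at most $\sum_iK_i(u_i)$. This proves (8) for finite $T$.

If $T=\infty$, truncate the lotteries at each finite horizon and apply the finite result. A subsequence of the resulting policies converges date by date. The limit supplies at least $d-k$. Its cost over every finite initial interval is at most the expected cost of the lotteries, and hence so is its total cost. ∎

(For finite $T$ the argument is constructive, leaving numerical precision aside. Starting from the linear program, it takes $O(\log(2nT))$ rounds. Each uses the randomized polynomial algorithm of [16] and a linear program of polynomial size.)

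## PRICES FOR THE RESOURCE

**Theorem 3.** *Assume (1) and (2). Let $T$ be finite and let $d$ be a path of nonnegative integers.*

(i) *Suppose $d+k$ can be supplied at finite cost, and let $P$ be a competitive price path for $d+k$. Then every optimal policy for $d$ has forgone profit at most $P\cdot k$.*

(ii) *Suppose $V(d)$ is finite, and let $P$ be a competitive price path for $d$. Then some policy supplies between $d-k$ and $d$ at every date, costs at most $V(d)$, and has forgone profit at most $P\cdot k$.*

*Proof.* In (i), $C(d)\le V(d+k)$ by (8). Expression (5) is therefore at most

$$\sum_i\pi_i(P)-P\cdot d+V(d+k),$$

which equals $P\cdot k$ by (4). For (ii), take the policy given by Theorem 2, delete any surplus, and compute in the same way. ∎

In case (i), when demand is always positive, the side payments are at most the fraction $\max_tk(t)/d(t)$ of industry revenue.

The last result shows that the allowance must grow with the horizon. From here on, $k$ denotes a constant.

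**Theorem 4.** *For each positive integer $k$ there are finite-horizon economies in which $d+k$ can be supplied at finite cost, yet $V(d+k)<C(d)$. Such economies exist with*

(i) *$T=O(k^2)$, if (2) is dropped;*

(ii) *$\log T=O(k)$, under (2);*

(iii) *$\log T=O(k^5\log(k+1))$, with Weitzman's costs $\alpha^tF_i(m)$ and time-varying demand.*

*In each, every policy supplying exactly $d$ has forgone profit greater than $k\sum_tP(t)$, at every price path $P\ge0$.*

*Proof.* The last assertion follows from $\sum_i\pi_i(P)\ge P\cdot(d+k)-V(d+k)$.

The constructions share a common form. Each of $n$ pools has a reference plan. Let $W(t)$ be the set of pools whose reference plans work at $t$, and put $d(t)=\lfloor|W(t)|/2\rfloor$. Add $k$ free, inexhaustible pools. Running each reference plan with probability $1/2$ shows that $V(d+k)$ is at most half the total reference cost. We suppose that a policy meets $d$ this cheaply and derive a contradiction.

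For a vector $\chi$ of signs, write $\chi(S)=\sum_{i\in S}\chi_i$. There are $J=O(R)$ subsets $S_r$ of an $R$-element set such that

$$\frac1J\sum_r|\chi(S_r)|\ge c\sqrt R\qquad\text{for every }\chi, \tag{17}$$

with $c>0$ absolute. Indeed, by symmetry and the Paley–Zygmund inequality, a uniformly random subset has $|\chi(S)|\ge\sqrt R/4$ with probability at least $3/32$. Chernoff's bound and a union bound over $\chi$ give (17).

(i) Take $n=R$, and let $W(t)$ run through the $S_r$ and their complements. Each unit is available only on its reference date. A pool's first unit costs one and the others are free. Let $\chi$ be $+1$ on the pools that are opened and $-1$ on the rest. The cost bound gives $\sum_i\chi_i\le0$, and meeting demand gives $\chi(W(t))\ge-2k-1$. Hence $|\chi(S_r)|\le2k+1$ for every $r$. This contradicts (17) for a suitable $R=O(k^2)$.

(ii) By [15], there are three orderings of $n=3^h$ elements such that every $\chi$ has $|\chi(W)|\ge h/3$ on an initial segment $W$ of one of them. Use these orderings and their reversals in six successive phases $r=0,\dots,5$. In phase $r$, the set $W$ runs through the initial segments in increasing order, each lasting $L=(2n^2)^r$ periods. Costs and $\chi$ are as in (i), except that a unit remains available after its reference date.

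During the stage with set $W$, a pool outside $W$ can deliver only units from earlier phases, at most $L/n$ of them. Meeting demand therefore requires $\chi(W)\ge-2k-3$. The reversals and $\sum_i\chi_i\le0$ give $|\chi(W)|\le2k+3$. Taking $h=6k+12$ yields a contradiction.

(iii) Take $Q$ teams of $R$ pools, so that $n=QR$, and $E=2J$ epochs. For each $r$, list $Q+1$ blocks of pools: the copy of $S_r$ in each team, and then all remaining pools. In epoch $2r-1$, the set $W$ runs through the unions of initial segments of this list, in decreasing order. In epoch $2r$ it runs through the unions of final segments, in decreasing order.

The $g$th of these $E(Q+1)$ stages lasts $(n+1)^g$ periods. Each stage is thus at least $n$ times as long as all its predecessors together. Let $H$ be $nE$ times the total length of the stages. Epoch $e$ begins at date $eH$, demand is zero outside the epochs, and $\alpha=2^{-1/H}$.

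A pool consists of $E$ successive strata, stratum $e$ being its reference output in epoch $e$. The first unit of stratum $e$ costs $2^e$ and the others are free. Each reference plan costs at most $E$, so the supposed policy costs at most $nE/2$. We may assume that it meets demand exactly, and so extracts nothing outside the epochs. Rounding the discount factors in epoch $e$ up to $2^{-e}$ raises its cost to at most $2^{1/(nE)}nE/2\le nE/2+1$.

Let $I_e$ be the set of pools that have opened stratum $e$ by the end of epoch $e$. Let $Z_e\subset I_e$ be those that have also opened stratum $e+1$ by then. Let $\chi_e$ be $+1$ on $I_e$ and $-1$ elsewhere, and let $\sigma_e$ be its sum. Opening a stratum costs one in its own epoch, at least two earlier, and one half in the next epoch. Hence

$$\sum_e\Big(\frac{\sigma_e}2+|Z_e|\Big)+\frac12\sum_{e<E}|I_{e+1}\setminus I_e|\le1. \tag{18}$$

In a stage of epoch $e$ with set $W$, a pool outside $(I_e\cap W)\cup Z_e$ can deliver at most the total length of the earlier stages. Therefore

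$$\chi_e(W)\ge-2k-3-2|Z_e\setminus W|. \tag{19}$$

Taking $W$ to be all $n$ pools gives $\sigma_e\ge-2k-3$. Put

$$\delta_e=|I_e\,\triangle\, I_{e+1}|=2|I_{e+1}\setminus I_e|+(\sigma_e-\sigma_{e+1})/2.$$

Then (18) implies

$$\sum_e|\sigma_e|+\sum_e|Z_e|+\sum_{e<E}\delta_e=O(kE), \tag{20}$$

with a constant independent of $Q$ and $R$. Choose $Q=O(kE)$ larger than this bound. On some team, $\chi_e$ is then the same vector $\chi$ in every epoch.

Fix $e=2r-1$. The complement of an initial union of blocks is a final union or is empty. Applying (19) in epochs $e$ and $e+1$ shows that every initial union $W$ satisfies

$$|\chi_e(W)|=O\big(k+|\sigma_e|+\delta_e+|Z_e|+|Z_{e+1}|\big).$$

Each block is the difference of two initial unions, so $|\chi(S_r)|$ obeys the same bound. Summing over $r$ and using (20) gives $\sum_r|\chi(S_r)|=O(kJ)$. This contradicts (17) for a suitable $R=O(k^2)$. Finally,

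$$\log T=O(EQ\log(n+1))=O(k^5\log(k+1)).\qquad∎$$

The worst-case allowance over a horizon $T$ thus lies between a constant multiple of $\log T$ and $(\log T)^{2+o(1)}$. For costs of the form $\alpha^tF_i(m)$ it lies between $(\log T)^{1/5-o(1)}$ and the same upper bound. The exact exponents remain open.
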